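# Exact Asymptotic Convergence Rate of Alternating Minimization for Matrix Completion in Any Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic convergence rate of alternating minimization for completing a rank-$r$ matrix with uniformly random row and column spaces. The graph of revealed entries is deterministic. It only needs comparable, superlogarithmic degrees and few four-cycles, and the rank may be any fraction of the minimum degree bounded away from one. Up to a vanishing error, the rate is given by a scalar consensus-type problem with symmetric positive weights. On biregular graphs this yields a closed formula in the second eigenvalue of the graph, valid all the way down to the number of degrees of freedom. We also prove that on regular expanders the message-passing variant of the algorithm is strictly faster.

## I. INTRODUCTION

In matrix completion, a matrix $M$ of rank $r$ must be reconstructed from its entries on a set $\mathcal E$. Alternating minimization looks for a factorization $XY^T$ and fits $X$ and $Y$ in turn by least squares. The method is widely used, and a basic question is how its speed depends on $\mathcal E$ and $r$.

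In rank one the answer comes from consensus. Gamarnik and Misra [2] rewrote the iteration as repeated averaging on the graph of revealed entries. Liu and Olshevsky [1] showed that the averaging is reversible and bounded the asymptotic rate through a second eigenvalue. They proposed the same approach for higher rank, and pointed out the obstacle: the coefficients can then be negative.

The guarantees known in higher rank are upper bounds under conditions far from necessary. The analyses in [3]–[5] use random entries, resampling or regularization, and a sample size exceeding the number of degrees of freedom by a factor that grows with $r$. Deterministic patterns are treated in [6], where the second eigenvalue must be polynomially small in $r$. It is classical that the local rate is an eigenvalue of the linearized iteration [7], [8], but this does not evaluate it. Closest to our question is the work of Vu, Chunikhina and Raich [9] on iterative hard thresholding with uniformly random entries. They estimate its rate by the edge of a limiting spectral distribution, which does not by itself control extreme eigenvalues.

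Rigidity theory addresses whether the solution is locally unique [10], rather than how fast it is found. Vertex connectivity of order $r^3$ suffices [11]; see [12], [13] for the Euclidean analogue on random graphs and expanders. Message-passing versions of alternating minimization were found to be faster in experiments [2], [14], and [2] asks for a theoretical explanation.

Our main result evaluates the asymptotic rate, in any rank, on a large class of deterministic graphs. To illustrate it, take a $d$-regular graph in this class, with normalized second eigenvalue $\sigma$, and let $p=r/d<1/2$. Up to $o(1)$, the rate is

$$
\begin{cases}
\big((1-p)\sigma+p/\sigma\big)^2&\text{if }\sigma^2\ge p/(1-p),\\
4p(1-p)&\text{otherwise.}
\end{cases}
$$

The value $p=1/2$ is where the number of revealed entries meets the number of degrees of freedom.

### A. Alternating Minimization for the Rank-$r$ Matrix Completion Problem

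Let $\mathcal G$ be the bipartite graph with edge set $\mathcal E$ on the rows $\mathcal V_R$ and columns $\mathcal V_C$ of $M$. Put $\mathcal V=\mathcal V_R\cup\mathcal V_C$ and $n=|\mathcal V|$. We use $i$ for rows, $j$ for columns, and $v,w$ for either. Let $A$ be the $n\times n$ adjacency matrix, $d_v$ the degree of $v$, and $d$ the minimum degree. Let $\sigma$ be the second largest eigenvalue of $\operatorname{diag}(d_v)^{-1}A$.

Write $M=\alpha\beta^T$, where the factors have rows $\alpha_i,\beta_j\in\mathbb R^r$. Following [2], we call the algorithm Vertex Least Squares.

> **Algorithm 1: Vertex Least Squares (VLS).** Given $Y_0$, compute for $t=0,1,\dots$ the rows of $X_{t+1}$ and then those of $Y_{t+1}$:
> $$x_{i,t+1}=\arg\min_{x\in\mathbb R^r}\sum_{j\sim i}(x^Ty_{j,t}-M_{ij})^2,\qquad y_{j,t+1}=\arg\min_{y\in\mathbb R^r}\sum_{i\sim j}(x_{i,t+1}^Ty-M_{ij})^2 .$$

Its asymptotic convergence rate is

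$$
\gamma_{\rm asym}=\min\Big\{1,\ \lim_{\delta\to0}\ \sup_{\|Y_0-\beta\|<\delta}\ \limsup_{t\to\infty}\|X_tY_t^T-M\|^{1/t}\Big\}.\tag{1}
$$

The rank-one result from which we start is the following.

**Theorem 1.1** (Liu and Olshevsky [1]). *Let $M=\alpha\beta^T$ be an $m\times m$ matrix of rank one, and let $\mathcal G$ be connected with maximum degree $\Delta$. If the entries of $\alpha$, $\beta$ and the initial iterates lie in $[b,1/b]$, then VLS converges with asymptotic rate less than $1-b^{12}/(m(m-1)\Delta)$.*

We consider sequences of instances with $n\to\infty$. Throughout, we assume that for a constant $K\ge1$:

- **(a)** $(1+1/K)\,r\le d\le d_v\le Kd$ for all $v$.
- **(b)** $d/\log n\to\infty$.
- **(c)** The maximum number of four-cycles through a vertex is $o(d^3)$. Equivalently, $\max_v(A^4)_{vv}=o(d^3)$.
- **(d)** The row and column spaces of $M$ are independent and uniformly distributed.

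Assumption (d) is the random orthogonal model of [18]; the nonzero singular values are arbitrary. Assumption (c) only asks for an improvement on the trivial bound $O(d^3)$. It holds, for example, when any two vertices have $o(d)$ common neighbors. No expansion is assumed. "With high probability" (w.h.p.) means with probability tending to one.

### B. Our Contributions and Outline

In Section II we define a number $\mu_*(\mathcal G,r)$ by a variational problem with one scalar unknown per vertex, and we develop the tools connecting it to VLS. In Section III we prove that $\gamma_{\rm asym}=\mu_*^2+o(1)$. Section IV contains examples and the comparison with message passing, and Section V concludes.

We study the linearized iteration by letting it act on Gaussian polynomials of low degree. Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [15] use this viewpoint to prove matrix concentration inequalities. Our variational problem is in the spirit of Lehner's formula for free operators [16]; see also [17]. The difficulty particular to matrix completion is that each row of a factor enters many least squares problems. This dependence does not disappear in the limit, and we show that what remains of it is exactly a scalar consensus term.

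## II. THE CONNECTION TO A SCALAR CONSENSUS PROBLEM

We begin with the standard linearization (compare [7], [8]). Define three subspaces of $\mathbb R^{\mathcal E}$:

$$
\mathcal R=\{(\xi_i^T\beta_j)_{ij}\},\qquad \mathcal C=\{(\alpha_i^T\eta_j)_{ij}\},\qquad \mathcal S=\{(\alpha_i^TB\beta_j)_{ij}\},
$$

where $\xi_i,\eta_j\in\mathbb R^r$ and $B\in\mathbb R^{r\times r}$ are arbitrary. Almost surely, any $r$ rows of $\alpha$ or of $\beta$ are independent, and $\mathcal S\subseteq\mathcal R\cap\mathcal C$ has dimension $r^2$. Let $\mu$ be the largest inner product between unit vectors of $\mathcal R\cap\mathcal S^\perp$ and $\mathcal C\cap\mathcal S^\perp$. Let $P_{\mathcal R},P_{\mathcal C}$ be the orthogonal projections.

**Lemma 2.1.** *Almost surely $\gamma_{\rm asym}=\mu^2$.*

*Proof.* Near $\beta$, a sweep of VLS is smooth and commutes with $Y\mapsto YB$. It therefore induces a smooth map on $r$-dimensional subspaces, which fixes $\operatorname{span}\beta$. The map $\eta\mapsto(\alpha_i^T\eta_j)$ identifies the tangent space there with $\mathcal C/\mathcal S$.

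The residual at the solution is zero. So, to first order, a perturbation $\eta$ of $\beta$ produces the perturbation $\xi$ of $\alpha$ with $(\xi_i^T\beta_j)=-P_{\mathcal R}(\alpha_i^T\eta_j)$. The other half of the sweep is symmetric. The derivative is thus $P_{\mathcal C}P_{\mathcal R}$ on $\mathcal C/\mathcal S$, with spectral radius $\mu^2$.

Suppose $\mu<1$. If the derivative at a fixed point has spectral radius below one, then the point is attracting and the worst root-convergence factor equals that spectral radius [19, 10.1.3–10.1.4]. This applies to the distance $\delta_t$ between $\operatorname{span}Y_t$ and $\operatorname{span}\beta$. Now $X_tY_t^T$ is a smooth function of $\operatorname{span}Y_{t-1}$, and its row space is $\operatorname{span}Y_t$. Hence $c\,\delta_t\le\|X_tY_t^T-M\|\le C\delta_{t-1}$ with constants independent of $t$, which proves the claim.

Suppose $\mu=1$. The Jacobian of $(X,Y)\mapsto(x_i^Ty_j)_{ij\in\mathcal E}$ then has a kernel of dimension $\dim(\mathcal R\cap\mathcal C)>r^2$. Almost surely its rank is maximal at $(\alpha,\beta)$, hence locally constant. The nearby exact fits therefore form a manifold of dimension above $r^2$, while the factorizations of $M$ have dimension $r^2$. So there are fixed points with $XY^T\ne M$ arbitrarily close to $(\alpha,\beta)$, and $\gamma_{\rm asym}=1$. ∎

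The three subspaces depend only on the spans of $\alpha$ and $\beta$. In studying $\mu$ we may therefore take $g_i=\alpha_i$ and $g_j=\beta_j$ to be independent standard Gaussian vectors.

For $\zeta=(\zeta_v)\in\mathbb R^{\mathcal V\times r}$ and each *ordered* pair of neighbors $(v,w)$, put

$$(Z\zeta)_{vw}=d^{-1/2}\,\zeta_v^Tg_w .$$

Let $J$ exchange the coordinates $vw$ and $wv$. We write $|\cdot|$ for Euclidean and Frobenius norms.

**Lemma 2.2.**

1. *There is a constant $c_0>0$ such that w.h.p. $|Z\zeta|\ge c_0|\zeta|$ for all $\zeta$. Also $\mathbb E\|Z\|^8=O(1)$.*
2. *The compression of $J$ to $\operatorname{range}Z$ is the identity on $\{(x,x):x\in\mathcal S\}$, and its $(r^2+1)$-st largest eigenvalue is $\mu$.*
3. *$\mu-\mathbb E\mu\to0$ in probability.*

*Proof.* The matrix $\sqrt d\,Z$ is block diagonal with standard Gaussian $d_v\times r$ blocks. The singular values of an $m\times r$ Gaussian matrix lie within $\sqrt r+x$ of $\sqrt m$, except with probability $2e^{-x^2/2}$ [20]. A union bound and (a), (b) give part 1.

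Part 2 holds because $\operatorname{range}Z=\mathcal R\times\mathcal C$ and $(x,y)^TJ(x,y)=2x^Ty$.

On the event in part 1, the projection onto $\operatorname{range}Z$ is an $O(d^{-1/2})$-Lipschitz function of $g$ in operator norm. By part 2, so is $\mu$. Extend it from this event to a Lipschitz function on the whole space. The extension has variance $O(1/d)$ by the Gaussian Poincaré inequality, which gives part 3. ∎

We now define the scalar problem. Let $\lambda>0$ and $\tau\in\mathbb R^{\mathcal V}$. For an edge $ij$ put

$$
\Lambda=\begin{pmatrix}\lambda&-1\\-1&\lambda\end{pmatrix},\qquad T_{ij}=\begin{pmatrix}\tau_i&0\\0&\tau_j\end{pmatrix},\qquad R_{ij}=T_{ij}-T_{ij}(\Lambda+T_{ij})^{-1}T_{ij}.
$$

When $\Lambda+T_{ij}\succ0$, we have

$$
x^TR_{ij}x=\min_{y\in\mathbb R^2}\big[(x+y)^T\Lambda(x+y)+y^TT_{ij}y\big],\tag{2}
$$

with the minimum at $x+y=(\Lambda+T_{ij})^{-1}T_{ij}x$. Hence $R_{ij}\preceq\Lambda$, and $R_{ij}$ is nondecreasing and concave in $\tau$. Let $L=L(\lambda,\tau)$ be the $n\times n$ matrix obtained by placing each $R_{ij}$ on the coordinates $i,j$ and summing over the edges.

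Call $(\lambda,\tau)$ *feasible for rank $r$* if $\tau>0$, all $\Lambda+T_{ij}$ are positive definite, and

$$
L_{vv}\ge r\tau_v\ \text{ for all }v,\qquad L\text{ has at most one negative eigenvalue.}\tag{3}
$$

Define

$$\mu_*(\mathcal G,r)=\min\big\{1,\ \inf\{\lambda:(\lambda,\tau)\text{ is feasible for some }\tau\}\big\}.$$

This definition makes sense for real $r>0$.

To see the consensus structure, note that the off-diagonal entries of $L$ on the edges are $-w_{ij}$, where

$$w_{ij}=w_{ji}=\frac{\tau_i\tau_j}{(\lambda+\tau_i)(\lambda+\tau_j)-1}>0 .$$

The second condition in (3) says that the reversible iteration $f_v\leftarrow L_{vv}^{-1}\sum_{v'\sim v}w_{vv'}f_{v'}$ has second eigenvalue at most one. At $\lambda=1$ this iteration is stochastic and $L$ is a weighted Laplacian.

The next lemma lets us create slack in (3).

**Lemma 2.3.** *Let $\theta=1/(2K)$ and $\varepsilon>0$. Suppose all $\Lambda+T_{ij}\succ0$, and let primes refer to $(\lambda+\varepsilon,\tau+\varepsilon\theta\mathbf 1)$. There is $c_1=c_1(K)>0$ such that*

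$$\Lambda'+T'_{ij}\succeq\varepsilon I,\qquad L'\succeq L+c_1\varepsilon d\,I,\qquad L'_{vv}-r\tau'_v\ge L_{vv}-r\tau_v+c_1\varepsilon d .$$

*Proof.* The first claim is immediate. The objective in (2) increases by $\varepsilon(|x+y|^2+\theta|y|^2)\ge\frac{\varepsilon\theta}{1+\theta}|x|^2$. Thus $L'\succeq L+\frac{\varepsilon\theta d}{1+\theta}I$. Since $r\le d/(1+2\theta)$, we can take $c_1=\frac{\theta}{1+\theta}-\frac{\theta}{1+2\theta}$. ∎

The scalar problem can be solved when the degrees are constant on each side. For $p,q\in(0,1)$ let

$$
\Phi_{p,q}(s)=\Big((1-p)s+\frac ps\Big)\Big((1-q)s+\frac qs\Big),\qquad s_0=\Big(\frac{pq}{(1-p)(1-q)}\Big)^{1/4},
$$

and let $\Psi(p,q,\sigma)$ be the minimum of $\Phi_{p,q}$ over positive $s\in[\sigma,1]$. Expanding gives

$$
\Phi_{p,q}(s)-1=(1-p)(1-q)(s^2-1)(s^2-s_0^4)/s^2 .\tag{4}
$$

The function $\Phi_{p,q}$ decreases up to $s_0$ and then increases, and $s_0<1$ exactly when $p+q<1$. Therefore

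$$
\Psi(p,q,\sigma)=\begin{cases}
1& p+q\ge1,\\
\big(\sqrt{p(1-q)}+\sqrt{q(1-p)}\big)^2& p+q<1,\ \sigma\le s_0,\\
\Phi_{p,q}(\sigma)& p+q<1,\ \sigma\ge s_0 .
\end{cases}\tag{5}
$$

This function is nondecreasing in $p$ and $q$. It extends continuously to $[0,1)^2\times[0,1]$, with $\Psi(0,0,\sigma)=\sigma^2$.

**Lemma 2.4.** *If the row degrees lie in $[d_R,\Delta_R]$ and the column degrees in $[d_C,\Delta_C]$, with $d_R,d_C>r$, then*

$$\Psi(r/\Delta_R,\,r/\Delta_C,\,\sigma)\le\mu_*(\mathcal G,r)^2\le\Psi(r/d_R,\,r/d_C,\,\sigma).$$

*Proof.* First let $\tau>0$ be constant on each side, so that $T$ and $R$ do not depend on the edge. When $R$ has positive diagonal, write

$$
T^{-1/2}RT^{-1/2}=\Xi=\begin{pmatrix}p&-\sqrt{pq}/s\\-\sqrt{pq}/s&q\end{pmatrix},\qquad p,q,s>0 .
$$

The definition of $R$ reads $T^{-1/2}\Lambda T^{-1/2}=(I-\Xi)^{-1}-I$, that is,

$$
T^{-1/2}\Lambda T^{-1/2}=\frac1{\det(I-\Xi)}\begin{pmatrix}p(1-q)+pq/s^2&-\sqrt{pq}/s\\-\sqrt{pq}/s&q(1-p)+pq/s^2\end{pmatrix}.\tag{6}
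$$

The condition $\Lambda+T\succ0$ means $I-\Xi\succ0$, or equivalently $p,q<1$ and $s>s_0^2$. Conversely, for any such $p,q,s$, equation (6) determines positive $\lambda$ and $\tau$. Dividing the product of the diagonal entries in (6) by the square of the off-diagonal entry gives $\lambda^2=\Phi_{p,q}(s)$.

Moreover, $L_{ii}=d_ip\tau_i$ and $L_{jj}=d_jq\tau_j$, and $L$ is congruent to $\operatorname{diag}(d_v)-A/s$. So $L$ has at most one negative eigenvalue exactly when $s\ge\sigma$.

For the upper bound take $p=r/d_R$ and $q=r/d_C$. If $p+q\ge1$ there is nothing to prove. Otherwise $s=\max(\sigma,s_0)$ gives a feasible pair with $\lambda^2=\Psi(p,q,\sigma)$.

For the lower bound, take any feasible pair with $\lambda<1$, and raise $\tau$ on each side to its maximum on that side. This increases $L$, so the second condition in (3) survives. The first survives at the vertices where the maxima were attained. For the new pair we therefore have $s\ge\sigma$, $p\ge r/\Delta_R$ and $q\ge r/\Delta_C$. By (4), $\lambda<1$ and $s>s_0^2$ force $s<1$. Hence $\lambda^2\ge\Psi(p,q,\sigma)\ge\Psi(r/\Delta_R,r/\Delta_C,\sigma)$. ∎

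It remains to connect $L$ with the random matrix $Z$. We let $Z$ act on vectors whose entries are *polynomials in $g$*, with inner product $\langle\varphi,\psi\rangle=\mathbb E\,\varphi^T\psi$ and norm $\|\cdot\|$. We recall the standard calculus on this space [21].

Let $\partial_{va}=\partial/\partial g_{va}$. Its adjoint is $\partial^*_{va}=g_{va}-\partial_{va}$, and

$$
\langle\partial^*_{va}\varphi,\partial^*_{wb}\psi\rangle=\delta_{vw}\delta_{ab}\langle\varphi,\psi\rangle+\langle\partial_{wb}\varphi,\partial_{va}\psi\rangle.\tag{7}
$$

The operators $\nu_v=\sum_a\partial^*_{va}\partial_{va}$ are diagonal in the Hermite basis, where $\nu_v$ gives the degree in $g_v$. We call a polynomial *homogeneous of degree $m$* if it is a combination of Hermite polynomials of total degree $m$. Different degrees are orthogonal, $\partial_{va}$ lowers the degree by one, and $\partial^*_{va}$ raises it by one.

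For polynomials of degree at most $N$, (7) and the Cauchy–Schwarz inequality give

$$
\Big|\,\big\|\sum_a\partial^*_{va}\varphi_a\big\|^2-\sum_a\|\varphi_a\|^2\Big|\le\sum_a\langle\varphi_a,\nu_v\varphi_a\rangle,\tag{8}
$$

$$
\Big|\sum_a\big\|\sum_v\partial^*_{va}\varphi_v\big\|^2-r\sum_v\|\varphi_v\|^2\Big|\le N\sum_v\|\varphi_v\|^2.\tag{9}
$$

Split $Z=Z_++Z_-$, where

$$
(Z_+\zeta)_{vw}=d^{-1/2}\sum_a\partial^*_{wa}\zeta_{va},\qquad (Z_-\zeta)_{vw}=d^{-1/2}\sum_a\partial_{wa}\zeta_{va}.
$$

Define an operator $F$, which assigns an $r\times r$ matrix to each vertex, by

$$
(F\zeta)_i=(\partial_{ia}\zeta_{ib})_{a,b},\qquad (F\zeta)_j=(\partial_{jb}\zeta_{ja})_{a,b}.
$$

For $\zeta_i=B^T\alpha_i$ and $\zeta_j=B\beta_j$, every $(F\zeta)_v$ equals $B$. These matrices play the role of the ratios $x_i/\alpha_i$ that reach consensus in rank one. Matrices indexed by $\mathcal V$ will act on the vertex index. Finally, for $u\in\mathbb R^{\mathcal V}$ define the random linear map

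$$U_u\zeta=\sum_iu_i\,\alpha_i\zeta_i^T+\sum_ju_j\,\zeta_j\beta_j^T\in\mathbb R^{r\times r}.$$

We write $S\approx S'$ if, for every sequence $N=o(d)$, the norm of $S-S'$ on vectors of degree at most $N$ tends to zero. We call $S$ *bounded* if its norm there is $O(1)$. All our operators change the degree by a bounded amount. Hence $\approx$ is preserved by taking adjoints and by multiplying with bounded operators.

We use three kinds of deterministic coefficients.

- An *edge matrix* $\Theta$ acts on ordered pairs. It is block diagonal, with one $2\times2$ block for each edge and entries $O(1)$. We associate with it the diagonal matrix $h(\Theta)_{vv}=d^{-1}\sum_{w\sim v}\Theta_{vw,vw}$ and the matrix $\omega(\Theta)_{vw}=d^{-1}\Theta_{vw,wv}$ supported on the edges. We write $\Lambda=\lambda I-J$, $T$ and $R$ also for the block diagonal matrices with those blocks, so that $h(R)+\omega(R)=L/d$.
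- A vector $u\in\mathbb R^{\mathcal V}$ is *flat* if $|u|=O(1)$ and $\max_v|u_v|=o(d^{-1/2})$.
- An $n\times n$ matrix $W$ is *spread* if $\|W\|=O(1)$, its entries are $O(1/d)$, its rows and columns have squared norm $O(1/d)$, and $\max_v(\|\Pi_vW\|+\|\Pi_vW^T\|)\to0$. Here $\Pi_v$ is the coordinate projection onto the neighbors of $v$.

Assumption (c) enters through two observations. First, $d^4/n\le(A^4)_{vv}$ by Cauchy–Schwarz. So $d=o(n)$, and $n^{-1/2}\mathbf 1$ is flat. Second, every $W$ supported on the edges with entries $O(1/d)$ is spread, because

$$
\|\Pi_vW\|^4\le|\Pi_vWW^T\Pi_v|^2\le O(d^{-4})\sum_{w,w'\sim v}\big((A^2)_{ww'}\big)^2\le O(d^{-3})(A^4)_{vv}\to0 .
$$

Sums of two spread matrices are spread, and so is $uu^T$ for flat $u$.

**Lemma 2.5.** *Let $\Theta$ be an edge matrix, $W$ spread, $u$ flat, and $\rho=r/d$.*

1. *$Z_-Z_-^*\approx\rho I$, and $\|Z_-\|^2\le(r+N)/d$ on vectors of degree at most $N$.*
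2. *$Z_+^*\Theta Z_+\approx h(\Theta)+F^*\omega(\Theta)F$. In particular, $Z_+$ and $Z$ are bounded.*
3. *There is a contraction $\tilde F$ with $F^*WF\approx\tilde F^*W\tilde F$ and $u^TF\approx u^T\tilde F$.*
4. *$F^*WFZ_-^*\approx0$ and $u^TFZ_-^*\approx0$.*
5. *$U_u\approx u^TF$.*

*Proof.* 1) We have $(Z_-^*\psi)_{va}=d^{-1/2}\sum_{w\sim v}\partial^*_{wa}\psi_{vw}$. Apply (9) for each $v$.

2) By (8), $d\|(Z_+\zeta)_{vw}\|^2$ differs from $\|\zeta_v\|^2$ by at most $\langle\zeta_v,\nu_w\zeta_v\rangle$. Since $\sum_w\nu_w\le N$, the diagonal of $\Theta$ contributes $h(\Theta)$ with error $O(N/d)$. By (7), $d\langle(Z_+\zeta)_{ij},(Z_+\zeta')_{ji}\rangle=\langle(F\zeta)_i,(F\zeta')_j\rangle$. So the off-diagonal part contributes exactly $F^*\omega(\Theta)F$.

3) Put $(\tilde F\zeta)_v=(1+\nu_v)^{-1/2}(F\zeta)_v$. Since $\partial_{vb}$ lowers $\nu_v$ by one,

$$
\sum_b\|(1+\nu_v)^{-1/2}\partial_{vb}\varphi\|^2\le\|\varphi\|^2,\tag{10}
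$$

so $\tilde F$ is a contraction. We have $F=(I+D)\tilde F$, where $D$ acts at vertex $v$ as $(1+\nu_v)^{1/2}-1$. On each joint eigenspace of the $\nu_v$, $D$ is a diagonal $n\times n$ matrix with $\sum_vD_{vv}^2\le N$. Bounding operator norms by Frobenius norms gives

$$
\|DW\|,\ \|WD\|,\ \|Du\|=O\big(\sqrt{N/d}\big),\qquad\|DWD\|=O(N/d).\tag{11}
$$

This proves part 3, and also that $F^*WF\approx\tilde F^*WF$.

4) By the last relation, it suffices to prove $WFZ_-^*\approx0$; the same proof works with the row vector $u^T$ in place of $W$. Let $\psi$ be supported on pairs $(v,w)$ with $v\in\mathcal V_C$. The other side differs only by a transposition. As $\partial_{vb}$ and $\partial^*_{wa}$ commute for $v\neq w$, the $(a,b)$ entry of $(WFZ_-^*\psi)_x$ is

$$
d^{-1/2}\sum_w\partial^*_{wa}\varphi_{xbw},\qquad\text{where}\quad\varphi_{xbw}=\sum_{v\sim w}W_{xv}\,\partial_{vb}\psi_{vw}.
$$

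By (9), $\|WFZ_-^*\psi\|^2\le\frac{r+N}{d}\sum_{x,b,w}\|\varphi_{xbw}\|^2$. For fixed $w$, (10) gives

$$
\sum_{x,b}\|\varphi_{xbw}\|^2\le\|W\Pi_w(I+D)\|^2\sum_{v\sim w}\|\psi_{vw}\|^2 .
$$

Finally, $\|W\Pi_w(I+D)\|\le\|W\Pi_w\|+\|WD\|\to0$ uniformly in $w$.

5) Substitute $g=\partial+\partial^*$ in $U_u$. The $\partial$ terms give $u^TF$. By (9), the $\partial^*$ terms from either side of the graph have squared norm at most $(r+N)\max_vu_v^2\to0$. ∎

## III. THE EXACT CONVERGENCE RATE

We can now state our main result.

**Theorem 3.1.** *Under assumptions (a)–(d),*

$$\gamma_{\rm asym}-\mu_*(\mathcal G,r)^2\to0\quad\text{in probability.}$$

*In particular, if all row degrees are $(1+o(1))d_R$ and all column degrees are $(1+o(1))d_C$, then $\gamma_{\rm asym}-\Psi(r/d_R,r/d_C,\sigma)\to0$ in probability, with $\Psi$ given by (5).*

We prove the two inequalities separately. In the upper bound we allow a larger nominal rank, which will cover the case $r=o(d)$.

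**Lemma 3.1.** *Let $\bar r\ge r$ satisfy (a), with $\bar r/d$ bounded away from zero. For each fixed $\varepsilon>0$, w.h.p. $\mu\le\mu_*(\mathcal G,\bar r)+3\varepsilon$.*

*Proof.* We may assume $\mu_*(\mathcal G,\bar r)<1$. Take a pair feasible for rank $\bar r$ whose first component is at most $\min(1,\mu_*+\varepsilon)$. Its second component is $O(1)$, because $\bar r\tau_v\le L_{vv}\le d_v$. Applying Lemma 2.3, we obtain a feasible pair $(\lambda,\tau)$ with $\lambda\le\mu_*+2\varepsilon$ for which $R$ is an edge matrix and $H=h(R)$ satisfies

$$
\bar r\tau_v/d+c_1\varepsilon\le H_{vv}=O(1).\tag{12}
$$

The symmetric matrix $W=-H^{-1/2}\omega(R)H^{-1/2}$ is spread. Since $I-W$ is congruent to $L$, at most one eigenvalue of $W$ exceeds one. If there is such an eigenvalue $\lambda_1$, its unit eigenvector $u$ is flat, because

$$|u_v|\le O(d^{-1/2})|\Pi_vu|\le O(d^{-1/2})\|\Pi_vW\|.$$

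If there is none, set $\lambda_1=0$ and $u=0$. In both cases $W'=W-\lambda_1uu^T$ is spread and $W'\preceq I$.

Let $N=2\lceil\sqrt{d\log n}\,\rceil$, so that $\log n\ll N\ll d$. Let $\chi$ be a polynomial vector of degree at most $N$ and norm one, and put $\zeta=H^{-1/2}\chi$. All error terms below are uniform in $\chi$. Using (2) on each edge and taking expectations,

$$
\langle Z\zeta,\Lambda Z\zeta\rangle\ge\langle Z_+\zeta,RZ_+\zeta\rangle-\langle Z_-\zeta,TZ_-\zeta\rangle .
$$

By part 2 of Lemma 2.5, the first term on the right is $1-\langle F\chi,WF\chi\rangle+o(1)$. By (12), $\tau_v/H_{vv}\le d/(\bar r+N)$ for large $n$. Define

$$Q=I-\frac{d}{\bar r+N}Z_-^*Z_-,\qquad S=F^*W'F .$$

Using also part 5, we get

$$
\langle Z\zeta,\Lambda Z\zeta\rangle+\lambda_1\|U_u\chi\|^2\ge\langle\chi,Q\chi\rangle-\langle\chi,S\chi\rangle-o(1).\tag{13}
$$

The operator $Q$ preserves degrees, and $0\preceq Q\preceq I$ on degrees at most $N$ by part 1. Parts 4 and 3, in this order, give

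$$
\langle\chi,S\chi\rangle=\langle Q\chi,SQ\chi\rangle+o(1)\le\|Q\chi\|^2+o(1)\le\langle\chi,Q\chi\rangle+o(1).
$$

So the left side of (13) is at least $-o(1)$.

We now turn this into a statement about the $nr\times nr$ random matrix

$$\mathcal H=H^{-1/2}Z^T\Lambda ZH^{-1/2}+\lambda_1U_u^TU_u .$$

We have shown that multiplication by $\mathcal H$, compressed to degrees at most $N$, has its spectrum in $[-o(1),C]$ for a constant $C>0$. The entries of $\mathcal H$ are quadratic in $g$. Applying $CI-\mathcal H$ to a constant vector $N/2$ times therefore never leaves those degrees. Summing over the coordinate vectors,

$$\mathbb E\operatorname{tr}(CI-\mathcal H)^{N}\le nr\,(C+o(1))^{N}.$$

Since $N\gg\log(nr)$, Markov's inequality shows that for each fixed $\delta>0$, w.h.p. $\mathcal H\succeq-\delta I$.

On this event and that of Lemma 2.2, the vectors $z=ZH^{-1/2}\chi$ with $\chi\in\ker U_u$ satisfy $z^TJz\le(\lambda+O(\delta))|z|^2$. They form a subspace of codimension at most $r^2$ in $\operatorname{range}Z$. Part 2 of Lemma 2.2 and the Courant–Fischer theorem give $\mu\le\lambda+O(\delta)$. Choosing $\delta$ small completes the proof. ∎

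For the converse we construct polynomial vectors that attain equality in (2), one degree at a time.

**Lemma 3.2.** *Fix $0<\varepsilon\le\lambda\le1$, and suppose that $\mu\le\lambda-\varepsilon$ w.h.p. Then $\sigma\le\lambda+o(1)$. If $\rho=r/d$ is bounded away from zero, then also $\mu_*(\mathcal G,r)\le\lambda+\varepsilon$ for all large $n$.*

*Proof.* By a *test vector* we mean a sequence of polynomial vectors of bounded degree and bounded norm. The sequence is arbitrary, so the estimates below hold uniformly over the choices of vertices, edges and unit vectors.

*Step 1: an inequality for test vectors.* Let $u=n^{-1/2}\mathbf 1$. The range of $ZU_u^T$ is $\{(x,x):x\in\mathcal S\}$. We have $|U_u^TB|^2=(|\alpha B|^2+|\beta B^T|^2)/n$. One of the two factors has at least $n/2$ rows, and $r=o(n)$. So w.h.p. the smallest singular value of $ZU_u^T$ is bounded below. By Lemma 2.2 there is then a constant $C$ such that w.h.p.

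$$z^T\Lambda z+C|U_uZ^Tz|^2\ge\varepsilon|z|^2\qquad\text{for all }z\in\operatorname{range}Z .$$

Substitute $z=Z\zeta$ for a test vector $\zeta$. On the exceptional event, the inequality fails by at most $2\|Z\|^2|\zeta|^2$. A Gaussian polynomial of degree $m$ has $L^4$ norm at most $3^{m/2}$ times its $L^2$ norm [21, Ch. 5], so $\mathbb E|\zeta|^4=O(1)$. By Hölder's inequality and $\mathbb E\|Z\|^8=O(1)$, the exceptional event contributes $o(1)$ to the expectation.

By parts 4 and 5 of Lemma 2.5, $U_uZ^T\approx\Gamma:=u^TFZ_+^*$. The operator $\Gamma$ is bounded and lowers degrees by two. Every test vector therefore satisfies

$$
\langle Z\zeta,\Lambda Z\zeta\rangle+C\|\Gamma Z\zeta\|^2\ge\varepsilon\|Z\zeta\|^2-o(1).\tag{14}
$$

*Step 2: a recursion.* Set $R_0=\Lambda$ and $\Theta_0=I$, and define

$$
\tau^{(k+1)}_v=h(R_k)_{vv}/\rho,\qquad R_{k+1}=R(\lambda,\tau^{(k+1)}),\qquad\Theta_{k+1}=(\Lambda+T_{k+1})^{-1}T_{k+1},
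$$

where $T_{k+1}$ is formed from $\tau^{(k+1)}$. Consider the following statement.

> $(P_k)$: $R_k$ and $\Theta_k$ are edge matrices. For every homogeneous test vector $\zeta$, of degree $m$ say, there are test vectors $\zeta'$ and $z$, with $z$ having components only in degrees above $m$, such that
> $$Z\zeta'=Z_-\zeta+z+o(1),\quad\langle z,\Lambda z\rangle=\langle Z_+\zeta,R_kZ_+\zeta\rangle+o(1),\quad\Gamma z=\Gamma\Theta_kZ_+\zeta+o(1).$$

Statement $(P_0)$ holds with $\zeta'=\zeta$ and $z=Z_+\zeta$. Assuming that $\rho$ is bounded away from zero, we show that $(P_k)$ implies $\Lambda+T_{k+1}\succeq\frac\varepsilon2I$ for large $n$, and then $(P_{k+1})$.

Let $\psi$ be a homogeneous test vector indexed by ordered pairs. Apply $(P_k)$ to $\zeta_1=Z_-^*\psi/\rho$, obtaining $\zeta_1'$ and $z_1$. The components of $z_1$ have higher degree than $\psi$. We claim that

$$
Z\zeta_1'=\psi+z_1+o(1),\qquad\langle z_1,\Lambda z_1\rangle=\langle\psi,T_{k+1}\psi\rangle+o(1),\qquad\Gamma z_1=o(1).\tag{15}
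$$

The first relation follows from part 1 of Lemma 2.5. For the second, parts 2 and 4 give

$$\langle Z_+\zeta_1,R_kZ_+\zeta_1\rangle=\langle\zeta_1,h(R_k)\zeta_1\rangle+o(1).$$

Now use $h(R_k)\zeta_1=Z_-^*T_{k+1}\psi$ and part 1. For the third, part 2 gives

$$
\Gamma\Theta_kZ_+\zeta_1=(h(\Theta_k)u)^TF\zeta_1+u^TF\,F^*\omega(\Theta_k)F\zeta_1+o(1).
$$

Both terms are $o(1)$ by part 4, since $h(\Theta_k)u$ is flat and $u^TF$ is bounded. This proves (15).

First take for $\psi$ any constant unit vector, so that $\Gamma\psi=0$. Inserting $\zeta_1'$ into (14) gives $\psi^T(\Lambda+T_{k+1})\psi\ge\varepsilon-o(1)$. Hence $\Lambda+T_{k+1}\succeq\frac\varepsilon2I$ for large $n$, and $R_{k+1}$ and $\Theta_{k+1}$ are well-defined edge matrices.

Next, given $\zeta$ as in $(P_{k+1})$, take $\psi=(\Theta_{k+1}-I)Z_+\zeta$. This is the minimizer in (2) for $x=Z_+\zeta$. Put $\zeta'=\zeta+\zeta_1'$ and $z=Z_+\zeta+\psi+z_1$. The first and third relations of $(P_{k+1})$ follow from (15). By orthogonality of degrees,

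$$
\langle z,\Lambda z\rangle=\langle Z_+\zeta+\psi,\Lambda(Z_+\zeta+\psi)\rangle+\langle\psi,T_{k+1}\psi\rangle+o(1)=\langle Z_+\zeta,R_{k+1}Z_+\zeta\rangle+o(1).
$$

This completes the induction.

*Step 3: two consequences of $(P_k)$.* Let $\zeta$ be a constant unit vector. Then $Z_-\zeta$, $F\zeta$ and $\Gamma\Theta_kZ_+\zeta$ vanish. Applying (14) to $\zeta'$ gives

$$h(R_k)\succeq-o(1)\,I.\tag{16}$$

Now let $\zeta_i=f_iB^T\alpha_i$ and $\zeta_j=f_jB\beta_j$, where $f\in\mathbb R^{\mathcal V}$ and $|f|=|B|=1$. Then $Z_-\zeta=0$, and on the edge $ij$ the vector $Z_+\zeta$ equals $d^{-1/2}(\alpha_i^TB\beta_j)(f_i,f_j)$. For a constant matrix $B'$, the vector $\Gamma^*B'$ has the same form, with $u,B'$ in place of $f,B$. Since $\mathbb E(\alpha_i^TB\beta_j)(\alpha_i^TB'\beta_j)=\operatorname{tr}B^TB'$, we get

$$
\langle Z_+\zeta,R_kZ_+\zeta\rangle=f^T\big(h(R_k)+\omega(R_k)\big)f,\qquad\Gamma\Theta_kZ_+\zeta=\big[u^T(h(\Theta_k)+\omega(\Theta_k))f\big]B .
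$$

The bracket vanishes on a hyperplane. So (14) shows that

$$
f^T\big(h(R_k)+\omega(R_k)\big)f\ge-o(1)|f|^2\quad\text{on a hyperplane of }\mathbb R^{\mathcal V}.\tag{17}
$$

For $k=0$, which needs no assumption on $\rho$, the matrix in (17) is $(\lambda\operatorname{diag}(d_v)-A)/d$. This proves $\sigma\le\lambda+o(1)$.

*Step 4: a feasible pair.* Fix an integer $k>2K/(c_1\varepsilon)$, and let $\bar\tau$ be the average of $\tau^{(1)},\dots,\tau^{(k)}$. Then $\Lambda+\bar T\succ0$, and $\bar\tau\ge-o(1)$ by (16).

Since $R_1\preceq R_0$, monotonicity shows inductively that $R_0\succeq R_1\succeq\dots\succeq R_k$. By concavity, $\bar R=R(\lambda,\bar\tau)$ satisfies

$$\bar R\succeq\frac1k\sum_{l=1}^kR_l\succeq R_k .$$

So (17) holds for $\bar R$. Using $\rho\tau_v^{(1)}=\lambda d_v/d\le K$ and (16), we also get

$$
h(\bar R)_{vv}\ge\frac\rho k\sum_{l=1}^k\tau_v^{(l+1)}=\rho\bar\tau_v-\frac\rho k\big(\tau_v^{(1)}-\tau_v^{(k+1)}\big)\ge\rho\bar\tau_v-\frac Kk-o(1).
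$$

The slack in Lemma 2.3 absorbs these errors. Thus $(\lambda+\varepsilon,\bar\tau+\varepsilon\theta\mathbf 1)$ is feasible for large $n$. ∎

*Proof of Theorem 3.1.* By Lemmas 2.1 and 2.2, it suffices to show that $\mathbb E\mu-\mu_*\to0$. It is enough to do so along subsequences on which $\mathbb E\mu$, $\mu_*$, $\sigma$ and $\rho$ converge. Let $\bar\mu=\lim\mathbb E\mu$, so that $\mu\to\bar\mu$ in probability. If $\bar\mu<1$, Lemma 3.2 applies with $\lambda=\bar\mu+2\varepsilon$ for all small $\varepsilon$. If $\bar\mu=1$, the bounds we draw from that lemma are trivial.

Suppose $\lim\rho>0$. Lemma 3.1 with $\bar r=r$ gives $\bar\mu\le\lim\mu_*$, and Lemma 3.2 gives the reverse inequality.

Suppose $\rho\to0$. Lemma 2.4 gives $\lim\mu_*=\lim\sigma$, and Lemma 3.2 gives $\lim\sigma\le\bar\mu$. Lemmas 3.1 and 2.4 with $\bar r=\delta d$ give $\bar\mu^2\le\Psi(\delta,\delta,\lim\sigma)$. Letting $\delta\to0$ yields $\bar\mu\le\lim\sigma$.

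The last assertion of the theorem follows from Lemma 2.4 and the continuity of $\Psi$. ∎

*Remark:* In the biregular case, $p=r/d_R$ and $q=r/d_C$ satisfy $p+q=rn/|\mathcal E|$. Since $r=o(n)$, this is asymptotically the ratio of the $r(n-r)$ degrees of freedom to the number of revealed entries. Suppose $\sigma\le1-\delta$ and $|\mathcal E|\ge(1+\delta)rn$ for a fixed $\delta>0$. Then w.h.p. VLS converges locally at a rate bounded away from one, uniformly in the size, rank and condition number of $M$. With $(1-\delta)rn$ entries the completion is not even locally unique.

The formula has two regimes. For $\sigma>s_0$ the rate is limited by consensus, and by (4),

$$1-\Psi=(1-\sigma^2)\big((1-p)(1-q)-pq/\sigma^2\big).$$

For $\sigma\le s_0$, better expansion no longer helps. The value of $\Psi$ there is the upper edge of Wachter's law [22], and the transition is of the kind found for spiked matrices in [23].

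## IV. EXAMPLES AND A COMPARISON WITH MESSAGE PASSING

*Small rank.* If $r=o(d)$, then $\gamma_{\rm asym}=\sigma^2+o(1)$, whether or not the graph is regular. VLS then has the rate of two steps of equal-neighbor averaging.

*Sparse expanders and uniform sampling.* Splitting off the eigenvalues $\pm1$ of the normalized adjacency matrix gives $(A^4)_{vv}=O(d^3(\sigma^2+d/n))$. So (c) holds whenever $\sigma\to0$ and $d=o(n)$. This is the case w.h.p. if the entries of a square matrix are revealed independently with probability $\pi$, where $\log n/n\ll\pi\ll1$. If there are $\kappa>1$ revealed entries per degree of freedom, then $p,q\to1/(2\kappa)$ and

$$\gamma_{\rm asym}\to1-(1-1/\kappa)^2 .$$

By (5), no nearly regular pattern satisfying our assumptions has a smaller limiting rate with the same number of entries.

*The complete graph.* If every entry is revealed, VLS is exact after one sweep, whereas (5) is positive. Assumption (c) therefore cannot be dropped.

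We turn to the Edge Least Squares (ELS) algorithm of [2]. It keeps one vector for each ordered pair and omits the recipient from each fit:

$$
x_{i\to j}=\arg\min_x\sum_{k\sim i,\,k\ne j}(x^Ty_{k\to i}-M_{ik})^2,\qquad y_{j\to i}=\arg\min_y\sum_{k\sim j,\,k\ne i}(x_{k\to j}^Ty-M_{kj})^2 .
$$

The rows of $X_t$ and $Y_t$ are the averages of the outgoing vectors. Define $\gamma_{\rm ELS}$ as in (1), with all initial vectors $y_{j\to i}$ within $\delta$ of $\beta_j$.

**Theorem 4.1.** *Assume (a)–(d). Suppose all degrees are $(1+o(1))d$, that $r/d\to p\in(0,1/2)$, and that $\sigma\to\sigma_\infty<1$. Let $s=\max\{\sigma_\infty,\sqrt{p/(1-p)}\}$. Then for each $\varepsilon>0$, w.h.p. $\gamma_{\rm ELS}\le s^2+\varepsilon$, whereas in probability*

$$\gamma_{\rm asym}\to\Big(s+p\,\frac{1-s^2}{s}\Big)^2>s^2 .$$

*Proof.* The statement about VLS is Theorem 3.1.

As in Lemma 2.1, ELS induces a smooth map on the vectors $(y_{j\to i})$ modulo a common change of basis. It suffices to bound the spectral radius of its derivative. A perturbation $\eta_{ij}$ of $y_{j\to i}$ enters to first order only through $z_{ij}=\alpha_i^T\eta_{ij}$. Let $\xi_{ij}$ be the resulting perturbation of $x_{i\to j}$. The leave-one-out formula for least squares gives

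$$
(\xi_{ij}^T\beta_j)_{ij}=-E_{\mathcal R}z,\qquad E_{\mathcal R}=(I-\operatorname{diag}P_{\mathcal R})^{-1}(P_{\mathcal R}-\operatorname{diag}P_{\mathcal R}).
$$

Define $E_{\mathcal C}$ in the same way. Changes of basis correspond to $z\in\mathcal S$. So the nonzero eigenvalues of the derivative are those of $E_{\mathcal C}E_{\mathcal R}$ on $\mathbb R^{\mathcal E}/\mathcal S$.

Each diagonal entry of $P_{\mathcal R}$ or $P_{\mathcal C}$ has a $\mathrm{Beta}(r/2,(d_v-r)/2)$ law. It differs from $r/d_v$ by more than a fixed amount with probability exponentially small in $d$. By (b), all these entries converge to $p$ uniformly in probability. Hence $E_{\mathcal C}E_{\mathcal R}$ is within $o(1)$ in operator norm of

$$E_0=(1-p)^{-2}(P_{\mathcal C}-pI)(P_{\mathcal R}-pI).$$

Both operators fix $\mathcal S$ pointwise, so we may compare their compressions to $\mathcal S^\perp$.

By the principal angle decomposition, $\mathcal S^\perp$ is an orthogonal sum of lines and planes invariant under both projections. Put $s_0^2=p/(1-p)$. Since $\mu<1$ w.h.p., no line lies in $\mathcal R\cap\mathcal C$, so $E_0$ acts on each line as $-s_0^2$ or $s_0^4$. On a plane with squared cosine $c\in(0,\mu^2]$, $E_0$ has determinant $s_0^4$ and trace

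$$\frac{c-2p(1-p)}{(1-p)^2}.$$

By Theorem 3.1, $\mu^2=\Phi_{p,p}(s)+o(1)$, so this trace lies in $[-2s_0^2,\ s^2+s_0^4/s^2+o(1)]$. Both eigenvalues therefore have modulus at most $s^2+o(1)$.

The blocks of $E_0$ have size at most two and bounded norm. Its resolvent on $\mathcal S^\perp$ is thus uniformly bounded outside the disk of radius $s^2+\varepsilon$. A perturbation of norm $o(1)$ cannot create an eigenvalue there. ∎

For example, with uniform sampling and two revealed entries per degree of freedom, the limiting rate of VLS is $3/4$ and that of ELS is at most $1/3$. When $\sigma^2\ge p/(1-p)$, ELS is asymptotically at least as fast as scalar consensus, with no penalty for the rank.

## V. CONCLUSIONS

We have shown that the asymptotic rate of alternating minimization in any rank is determined by a scalar problem with symmetric positive weights, although the coefficients of the iteration itself have both signs. This carries out, under assumptions (a)–(d), the extension proposed in [1]. It also accounts for the faster final phase of the message-passing algorithm of [2] on regular expanders.

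Our results are local and do not bound the time needed to reach a neighborhood of the solution. The error in Theorem 3.1 is additive, so the theorem does not give the order of $1-\gamma_{\rm asym}$ when this quantity tends to zero. A multiplicative version for slowly mixing graphs remains open, as does the case of bounded degrees.
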